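# A Sharp Logarithmic Bound on the Value of Incomplete Cases in Lipschitz Regression

Claude

*Autonomous unpublished manuscript*

SUMMARY

We determine how much any imputation method can gain from the incomplete cases when responses are missing at random. The regression function is bounded and Lipschitz in a given metric, and the noise has unit scale, as for standard normal errors or binary responses. The criterion is the maximal propensity-weighted squared error, conditional on the covariates. We construct a complete-case estimator, not computationally efficient, whose risk at every design is at most $C\log^2(e/w_0)$ times the minimax risk of procedures that know the entire design. Here $w_0$ is the smallest response probability, and $C$ does not depend on the sample size, the metric or the number of covariates. For $d$ mixed covariates with a product-type metric, the factor is also at most $Cd^2$. Both orders are attained: the first by many ordinal covariates, and the second by categorical covariates with many levels and a small response probability.

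Keywords: Complete cases; Discrete covariates; Imputation; Minimax risk; Missing at random; Semi-supervised regression.

## 1 Introduction

A unit whose response is missing still reports its covariates. Whether these covariates help in estimating a regression curve has been studied since Chu and Cheng (1995). Chen and Tang (2011) treated a mixture of continuous and discrete covariates, smoothing the latter with the kernel of Aitchison and Aitken (1976). They showed that the variance of the complete-case kernel estimator is inflated by the reciprocal of the response propensity, and that imputation recovers part of this loss. They also stressed that applications have many categorical covariates and sparse cells, although their theory fixes the cells and lets each one fill up. Their work raises a basic question. How much of the loss can be recovered by any method, when the covariates may be numerous and the cells sparse?

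In regular problems, nothing can be recovered to first order. Efromovich (2011) proved that a complete-case estimator is asymptotically sharp minimax under a fixed regular design. Müller and Schick (2017) proved that complete-case analysis retains semiparametric efficiency. Without a fixed design distribution the picture is different. Unlabeled covariates help when smoothness is defined through their distribution (Azizyan, Singh, and Wasserman, 2013; Moscovich, Jaffe, and Nadler, 2017). They can help even for a fixed class of classifiers (Dudley et al., 1994; Darnstädt, Simon, and Szörényi, 2013; Golovnev, Pál, and Szörényi, 2019), and the upper bounds on the gain in that literature grow with the complexity of the class. Dughmi and Pour (2026a, b) compete with every certifiable design-specific guarantee in classification, and show that a supervised learner needs about quadratically many observations to do so. For Lipschitz regression, design-specific rates are known under structural conditions, such as doubling on an interval (Schmidt-Hieber and Zamolodtchikov, 2024) or log-concavity (Bizeul and Klartag, 2025).

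In this paper we bound the gain by the response rate alone, with no condition on the covariates. We consider bounded Lipschitz functions, unit-scale noise and propensity-weighted squared error. If every unit responds with probability at least $w_0$, the incomplete cases improve the maximal risk by a factor of at most $C\log^2(e/w_0)$. This holds at each design separately, in every metric space and for every sample size, and the order cannot be lowered. We know of no earlier bound of this kind. It does not follow from ancillarity of the covariates or from convexity, since for other convex classes the gain can be of order $1/w_0$.

Section 2 sets out the regression model, and Section 3 introduces the missing values and the estimator. The results are stated in Section 4. Section 5 describes designs at which the bounds are attained. The Appendix contains the assumptions and all proofs.

## 2 Lipschitz Regression with Mixed Covariates

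Let $x_1,\ldots,x_N$ be the covariates of $N$ units, lying in a metric space $(\mathcal X,\rho)$. We condition on them, and allow repeated values. The response $Y_i$ has mean $m(x_i)$, where $m$ belongs to
$$\mathcal M=\{m:\mathcal X\to[-1,1]:\ |m(x)-m(y)|\le\rho(x,y)\text{ for all }x,y\}.\tag{2.1}$$

Our main example has $d_c$ continuous and $d_u$ unordered categorical covariates, $x=(x^c,x^u)$ and $d=d_c+d_u$, with
$$\rho(x,y)=\max_{k\le d_c}\theta_k^c|x_k^c-y_k^c|^{\alpha_k}+\sum_{k\le d_u}\theta_k^uI(x_k^u\ne y_k^u).\tag{2.2}$$
The positive weights, the exponents $\alpha_k\in(0,1]$ and the numbers of levels are arbitrary. The second term is the notion of closeness used by the Aitchison–Aitken kernel, whose weights decay exponentially in such a sum.

We need a measure of the complexity of $\mathcal M$ on a list of covariates. Let $\mathcal F$ be the set of restrictions of $\mathcal M$ to $x_1,\ldots,x_N$. By McShane's extension theorem and truncation, it consists of all 1-Lipschitz functions on these points that are bounded by one. It is compact, convex, symmetric, and closed under pointwise maxima and minima. For weights $q_i\ge0$, put
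$$\|g\|_q^2=\sum_iq_ig(x_i)^2,\qquad O_q(g)=\{\sqrt{q_i}\,g(x_i)+\epsilon_i\}_{i\le N},$$
where the $\epsilon_i$ are independent standard normal variables, independent of $g$. For random $g$, write $\mathrm{mmse}_q(g\mid U)=E\|g-E(g\mid U)\|_q^2$, and define
$$H(q)=\sup_g\ \mathrm{mmse}_q\{g\mid O_q(g)\},\tag{2.3}$$
the supremum being over random elements of $\mathcal F$.

## 3 Missing Values and the Complete-Case Estimator

Unit $i$ responds, $\delta_i=1$, with probability $w_i>0$. Write $\delta=(\delta_i)$ and $w=(w_i)$, and call $D=\{(x_i,w_i)\}_{i\le N}$ the design. Units with equal covariates may have different propensities. Thus, as in Chen and Tang (2011), the missingness may depend on an extra variable that is unrelated to the response given the covariates.

For estimates $\hat m_i$ of $m(x_i)$, define
$$R(\hat m,D)=\sup_{m\in\mathcal M}\sum_{i=1}^Nw_iE\{\hat m_i-m(x_i)\}^2,\qquad R^*(D)=\inf_{\hat m}R(\hat m,D).\tag{3.1}$$
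The infimum is over all estimators that know $D$ and observe $(\delta_i,\delta_iY_i)_{i\le N}$. It covers every imputation, weighting and semi-supervised method.

A *complete-case estimator* is a rule that produces a fit at a target $x$ from the pairs $(x_j,Y_j)$ with $\delta_j=1$. It is given neither the other covariates, nor $N$, nor the propensities. Its estimate $\hat m_i$ is the fit at $x_i$ from the complete cases other than $i$. The sum in (3.1) is then the expected cross-validation score $E\sum_i\delta_i(Y_i-\hat m_i)^2$, less the noise variance.

We propose the following rule. Given the complete cases and the target $x$, let $T$ be the list of their covariates with $x$ appended. Let $H_T$ be (2.3) for this list with unit weights. Among the restrictions of $\mathcal M$ to $T$, take a maximal set $\mathcal N_T$ with pairwise Euclidean distances exceeding $(8H_T)^{1/2}$. Choose and order $\mathcal N_T$ in a way that depends only on $T$ as a multiset. For independent fair coins $\xi_j\in\{0,1\}$, let $\hat v$ be the first minimizer over $\mathcal N_T$ of
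$$v(x)^2+\sum_j\{2\xi_jY_j-v(x_j)\}^2,$$
where the sum is over the complete cases. The estimator is
$$\hat m_c(x)=E_\xi\,\hat v(x).\tag{3.2}$$

Estimation over nets goes back to Le Cam (1973); see Neykov (2023) for convex classes. Appending the target to the sample is the leave-one-out device of Haussler, Littlestone, and Warmuth (1994), also used by Dughmi and Pour (2026a, b). We use (3.2) to identify a statistical limit and do not claim that it can be computed efficiently.

## 4 Main Results

### 4.1 The Largest Possible Effect of Imputation

Conditions C.1 and C.2 in the Appendix require independent missingness and sub-Gaussian noise of unit scale. They hold for standard normal errors and for binary responses coded as $\pm1$.

**Theorem 1** *Under C.1 and C.2, there is an absolute constant $C$ such that, for every metric space, every $N$ and every design with $\min_iw_i\ge w_0$,*
$$R(\hat m_c,D)\le C\Lambda^2R^*(D),\qquad\Lambda=\log(e/w_0).\tag{4.1}$$
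*For the metric (2.2), the same holds with $\Lambda=\min\{d,\log(e/w_0)\}$.*

Remark 1. Suppose that the response probabilities are at least a fixed negative power of $N$. Then no use of the incomplete cases improves the rate in (3.1) by more than $\log^2N$, however many covariates there are. For (2.2) with bounded $d$, the rate cannot be improved at all, however small the response probabilities are. Our constant $C$ is very large. The theorem therefore leaves room for constant-factor improvements of a particular smoother, such as the variance reduction of Chen and Tang (2011).

Remark 2. When responses are missing completely at random, (3.1) is a multiple of the ordinary mean squared error. In general, (4.1) implies the same bound for the unweighted error with the extra factor $\max_iw_i/\min_iw_i$. We do not know whether that factor can be removed. We also do not treat classes with more than one derivative.

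Remark 3. The proof establishes the three inequalities
$$R(\hat m_c,D)\le C\,EH(\delta),\qquad EH(\delta)\le C\Lambda^2H(w),\qquad H(w)\le512R^*(D).\tag{4.2}$$
The middle one is the main step. A prior that is hard to estimate on the respondents may be nearly constant on the other units, or may become easy once different units respond. We repair such priors for about $1/w_0$ independent response patterns, and then join them into one Lipschitz prior that is hard on the whole population. Joining $M$ priors costs only a factor $\log(eM)$ in amplitude.

### 4.2 Sharpness

For a given metric space, define the value of the incomplete cases by
$$G(w_0)=\inf_{\hat m}\ \sup_{D:\ \min_iw_i\ge w_0}\frac{R(\hat m,D)}{R^*(D)},$$
where the infimum is over complete-case estimators. Clearly $G(w_0)\ge1$.

**Theorem 2** *Under C.1 and C.2, there is an absolute constant $c>0$ with the following properties.*

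*(a) For every $w_0\in(0,1]$ there is a finite space of ordinal covariates, with $\rho$ a multiple of the largest coordinate difference, on which $G(w_0)\ge c\log^2(e/w_0)$.*

*(b) For every $d\ge2$ there is a finite space of $d$ unordered categorical covariates, with $\rho$ the fraction of mismatches, on which $G(w_0)\ge cd^2$ for all sufficiently small $w_0$.*

*(c) For $d\ge2$ such covariates with $4d^2$ levels each, $G(w_0)\ge cd$ whenever $w_0\le(2d^2)^{-d}$.*

*All three bounds use only designs with $w_i\equiv w_0$.*

Remark 4. By Theorems 1 and 2,
$$\sup_{(\mathcal X,\rho)}G(w_0)\asymp\log^2(e/w_0).$$
Likewise, the supremum of $G(w_0)$ over $w_0$ and over spaces (2.2) with $d$ covariates is of exact order $d^2$. The two orders are attained by different examples. For the mismatch metric, the largest gain as a function of a small $w_0$ alone lies between the orders $\log(1/w_0)/\log\log(1/w_0)$ and $\log^2(1/w_0)$. We leave its exact order open.

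The logarithmic bound is a property of Lipschitz classes, as the next result shows.

**Proposition 1** *Under C.1 and C.2, for every $w_0\in(0,1]$ there is a convex symmetric class of functions bounded by one which, used in place of $\mathcal M$, gives $G(w_0)\ge1/(24w_0)$.*

## 5 Designs at Which Incomplete Cases Help

In both examples the population has two well separated halves. The incomplete cases connect the units of each half by short steps, which constrains every Lipschitz function. The complete cases alone do not reveal which half a new unit belongs to.

### 5.1 Ordinal Covariates

There are arbitrarily large 3-regular graphs whose Laplacians have spectral gap at least an absolute constant $\lambda_0>0$ (Hoory, Linial, and Wigderson, 2006). Let the $N$ units be the vertices of two disjoint copies of such a graph. Write $\mathrm{dist}$ for graph distance, which is infinite between the copies. Take $\mathcal X=\{0,\ldots,\ell\}^N$ and $\rho(x,y)=\ell^{-1}\max_k|x_k-y_k|$. For a permutation $\omega$ of the units, the $k$th covariate of unit $i$ is
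$$x_{ik}=\{\ell-\mathrm{dist}(i,\omega(k))\}_+.\tag{5.1}$$
Adjacent units are within $1/\ell$ of each other in $\rho$, and units in different copies are at distance one.

### 5.2 Unordered Categorical Covariates

Fix integers $Q\ge2$ and $1\le j\le\lceil d/2\rceil$. Let $S$ range over the $J=\binom dj$ subsets of $\{1,\ldots,d\}$ of size $j$. A level of the $k$th covariate consists of a symbol $a_k\in\{1,\ldots,Q\}$ and one bit $b_{k,S}$ for each $S\ni k$. Let $\omega$ be a collection of functions $\omega_S:\{1,\ldots,Q\}^S\to\{0,1\}$. For $\sigma\in\{0,1\}$, half $\sigma$ consists of the cells satisfying
$$\sum_{k\in S}b_{k,S}=\omega_S(a_S)+\sigma\pmod2\quad\text{for every }S,\tag{5.2}$$
where $a_S=(a_k)_{k\in S}$. Each half has $Q^dB$ cells, where $B=2^{(j-1)J}$. We place the same number of units in each of these cells. Cells in different halves cannot agree in $j$ covariates, so they differ in at least half of the covariates.

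## Appendix: Technical Details

### Technical Assumptions

C.1 The indicators $\delta_i$ are independent Bernoulli variables with means $w_i\in(0,1]$, and are independent of the responses.

C.2 The responses are independent, and $Y_i$ has law $P_{m(x_i)}$. For $|\mu|\le1$, the law $P_\mu$ has mean $\mu$, satisfies $\int e^{t(y-\mu)}dP_\mu(y)\le e^{t^2/2}$ for all real $t$, and has Kullback–Leibler divergence $\mathrm{KL}(P_\mu,P_0)\le\mu^2$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change.

### Information Inequalities

Write $I(\cdot\,;\cdot)$ for mutual information. We use the identity of Guo, Shamai, and Verdú (2005): for bounded random $g$,
$$I\{g;O_{tq}(g)\}=\frac12\int_0^t\mathrm{mmse}_q\{g\mid O_{sq}(g)\}\,ds.\tag{A.1}$$
The integrand is nonincreasing in $s$. Define
$$\Psi_q(g)=\inf_U\{I(g;U)+\mathrm{mmse}_q(g\mid U)\},$$
where $U$ ranges over random elements jointly distributed with $g$. We have
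$$\Psi_q(\pm2g)\le4\Psi_q(g),\qquad\Psi_q(g_1+g_2+g_3)\le3\sum_j\Psi_q(g_j).\tag{A.2}$$
For the second inequality, draw each $U_j$ from its conditional law given $g_j$, independently given $(g_1,g_2,g_3)$. The triple $(U_1,U_2,U_3)$ carries information at most $\sum_jI(g_j;U_j)$, and we estimate the sum by $\sum_jE(g_j\mid U_j)$.

**Lemma 1** *Let $H=H(q)$. For every random $g\in\mathcal F$, fixed $v\in\mathcal F$ and $\eta\in(0,1)$,*
$$I\{g;O_q(g)\}\le(H\,E\|g-v\|_q^2)^{1/2},\tag{A.3}$$
$$I\{g;O_q(g)\}\le I\{g;O_{\eta^2q}(g)\}+H\log(1/\eta).\tag{A.4}$$
*Moreover, some random $g\in\mathcal F$ satisfies*
$$E\|g\|_q^2\le H/2,\qquad\Psi_q(g)\ge H/16.\tag{A.5}$$

Proof. For $s\le1$ we have $\sqrt s\,g\in\mathcal F$, so the integrand in (A.1) is at most $H/s$. This gives (A.4). The integrand is also at most $E\|g-v\|_q^2$. Integrating the geometric mean of the two bounds gives (A.3).

Choose a random $f\in\mathcal F$ with $\mathrm{mmse}_q\{f\mid O_q(f)\}\ge H/2$. Put $O'=O_{q/2}(f)$ and $g=\{f-E(f\mid O')\}/2\in\mathcal F$. The bound $H/s$ at $s=1/2$ gives $E\|g\|_q^2\le H/2$. For inference on $f$, the pair $(O',O_q(g))$ is equivalent to $O_{3q/4}(f)$. Hence
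$$\mathrm{mmse}_q\{g\mid O_q(g)\}\ge\tfrac14\mathrm{mmse}_q\{f\mid O_{3q/4}(f)\}\ge H/8,$$
and (A.1) gives $I\{g;O_q(g)\}\ge H/16$. For any $U$, take the noise in $O_q(g)$ independent of $(g,U)$. Applying (A.1) conditionally on $U$,
$$I\{g;O_q(g)\}\le I(g;U)+I\{g;O_q(g)\mid U\}\le I(g;U)+\tfrac12\mathrm{mmse}_q(g\mid U).$$
This proves (A.5). ∎

### The First and Third Inequalities in (4.2)

**Lemma 2** *We have $H(w)\le512R^*(D)$ and $R(\hat m_c,D)\le C\,EH(\delta)$.*

Proof. Take $g$ from (A.5) with $q=w$, use the prior $m=g/4$, and let $U$ be the observed data. Mutual information is at most the expected divergence from the law of $U$ under $m=0$. By C.1 and C.2, $I(g;U)\le E\|g/4\|_w^2\le H(w)/32$. Therefore $\mathrm{mmse}_w(g\mid U)\ge H(w)/32$, and the Bayes risk for $m$ is at least $H(w)/512$.

For the second claim, condition on a nonempty set $T$ of respondents. Write $H=H(\delta)=H_T$, $\varepsilon=(8H)^{1/2}$ and $\|\cdot\|=\|\cdot\|_\delta$. The uniform prior on the two constants $\pm|T|^{-1/2}$ shows that $H\ge c$.

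Suppose that $n_r$ points of $\mathcal N_T$ lie within $r$ of some $v_0\in\mathcal N_T$, and let $g$ be uniform on them. Given $O_\delta(g)$, the point nearest to the posterior mean differs from $g$ with probability at most $4H/\varepsilon^2=1/2$. Fano's inequality and (A.3) give
$$n_r\le4\exp(2r\sqrt H).\tag{A.6}$$

Toss a coin $\xi_j$ for every $j\in T$, and let $\tilde v$ be the first point of $\mathcal N_T$ nearest to $(2\xi_jY_j)_{j\in T}$. The errors $\zeta_j=2\xi_jY_j-m(x_j)$ are independent, with $Ee^{t\zeta_j}\le e^{2t^2}\cosh t\le e^{5t^2/2}$. Choose $v_0\in\mathcal N_T$ with $\|v_0-m\|\le\varepsilon$. If $\|v-v_0\|\ge4\varepsilon$ and $\tilde v=v$, then
$$2\langle\zeta,v-v_0\rangle\ge\|v-m\|^2-\|v_0-m\|^2\ge\|v-v_0\|^2/2.$$
This event has probability at most $\exp(-\|v-v_0\|^2/160)$. By (A.6), for $r\ge1280\sqrt H$,
$$P(\|\tilde v-v_0\|\ge r)\le\sum_{k\ge0}4\exp(2^{k+2}r\sqrt H-4^kr^2/160)\le Ce^{-r^2/320}.$$
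It follows that $E\|\tilde v-m\|^2\le CH$.

For $i\in T$, the estimate $\hat m_{c,i}$ is the average of $\tilde v(x_i)$ over the coins, given $\xi_i=0$. By Jensen's inequality, its squared error is at most $2E_\xi\{\tilde v(x_i)-m(x_i)\}^2$. Since $\hat m_{c,i}$ is independent of $\delta_i$,
$$\sum_iw_iE\{\hat m_{c,i}-m(x_i)\}^2=E\sum_i\delta_i\{\hat m_{c,i}-m(x_i)\}^2\le C\,EH(\delta).\qquad∎$$

### Hard Priors with a Deterministic Envelope

We shall multiply priors by cutoff functions. To keep the products Lipschitz, we must first remove rare large values. The next lemma shows that such values contribute little. Its proof borrows row-and-column pooling from group testing. From here on, $x$ and $y$ range over the design points.

**Lemma 3** *Let $H=H(q)$ and let $L\ge2$ be an integer. Suppose that a random $s\in\mathcal F$ satisfies $s\ge0$, $E\|s\|_q^2\le H$, and $P\{s(x)>0\}\le L^{-5}$ for every $x$. Then $\Psi_q(s)\le20H/\sqrt L$.*

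Proof. Take independent copies $s_{kl}$, $1\le k,l\le L$. The maxima $r_k=\max_ls_{kl}$ and $c_l=\max_ks_{kl}$ belong to $\mathcal F$ and have expected squared norm at most $LH$. Let $U$ consist of the $2L$ observations $O_q(r_k)$ and $O_q(c_l)$, with independent noises. By independence and (A.3),
$$\sum_{k,l}I(s_{kl};U)\le I\{(s_{kl})_{k,l};U\}\le2L^{3/2}H.\tag{A.7}$$

Let $\hat r_k(x)$ be the posterior mean of $r_k(x)$ given $O_q(r_k)$ if the posterior probability of $r_k(x)>0$ is at least $1/2$, and let it be zero otherwise. In the second case the posterior second moment is at most twice the posterior variance, by the Cauchy–Schwarz inequality. Thus $e_k=|\hat r_k-r_k|$ satisfies
$$E\|e_k\|_q^2\le2H,\qquad P\{e_k(x)>0\}\le3P\{r_k(x)>0\}\le3L^{-4}.$$
The $e_k$ are independent and identically distributed. For their sum $e$,
$$Ee(x)^2\le L\,Ee_1(x)^2+L^2\{Ee_1(x)\}^2\le L(1+3L^{-3})Ee_1(x)^2,$$
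so $E\|e\|_q^2\le4LH$. Define $\hat c_l$, $e'_l$ and $e'$ in the same way for the columns.

Estimate $s_{kl}$ by $\hat s_{kl}=\min(\hat r_k,\hat c_l)$. Fix $x$ and omit it from the notation. Let $s^*=\max_{k,l}s_{kl}$, and let $\mathcal E$ be the event that at least two entries are positive. We claim that
$$\sum_{k,l}(\hat s_{kl}-s_{kl})^2\le2(e^2+e'^2)+2L^2s^{*2}\,1_{\mathcal E}.\tag{A.8}$$
On $\mathcal E$, this follows from $|\hat s_{kl}-s_{kl}|\le(e_ke'_l)^{1/2}+s^*$. Off $\mathcal E$, relabel so that only $s_{11}$ can be positive. The error is then at most $\max(e_1,e_1')$ at $(1,1)$, at most $e'_l$ elsewhere in the first row, at most $e_k$ elsewhere in the first column, and at most $(e_ke'_l)^{1/2}$ at the remaining entries. The squares sum to at most $ee'+e^2+e'^2$, which proves (A.8).

By independence, $E(s^{*2}1_{\mathcal E})\le L^2\cdot L^2L^{-5}Es(x)^2$. Summing (A.8) over the units with weights $q_i$ gives
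$$\sum_{k,l}\mathrm{mmse}_q(s_{kl}\mid U)\le18LH.$$
Add (A.7) and divide by $L^2$. ∎

**Lemma 4** *There is an absolute constant $A\ge1$ such that, for every $q$, some deterministic $a\in\mathcal F$ and random $g_0\in\mathcal F$ satisfy*
$$|g_0|\le a,\qquad\|a\|_q^2\le AH(q),\qquad\Psi_q(g_0)\ge H(q)/96.$$

Proof. Write $H=H(q)$, take $g$ from (A.5), and put $L=(480\cdot32)^2$ and $A=L^5$. Define
$$a(x)=\inf[t\ge0:P\{|g(x)|>t\}\le L^{-5}].$$
Since $|g(y)|\le|g(x)|+\rho(x,y)$, we have $a\in\mathcal F$. Markov's inequality gives $a(x)^2\le A\,Eg(x)^2$.

Let $g_0=\max\{-a,\min(g,a)\}$ and $s_\pm=(\pm g-a)_+/2$. These functions belong to $\mathcal F$, and $g=g_0+2s_+-2s_-$. Both $s_+$ and $s_-$ satisfy the conditions of Lemma 3. By (A.2),
$$H/16\le3\Psi_q(g_0)+480H/\sqrt L=3\Psi_q(g_0)+H/32.\qquad∎$$

### Changing the Observations

The prior in Lemma 4 may be easy to estimate from observations with weights $w$ instead of $q$. We prevent this by adding a small independent nuisance function. The argument is an information-theoretic version of the covering lemma of Ruzsa (1999).

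Fix $\eta>0$ by $8\eta^2A=1/192$. Call a nonnegative $b\in\mathcal F$ a *certificate* if there are a deterministic $a\in\mathcal F$ with $a\ge b$ and a random $f\in\mathcal F$ with $|f|\le a$ such that
$$E\,\mathrm{var}\{f(x)\mid O_w(f)\}\ge\eta^2a(x)^2\quad\text{whenever }b(x)>0.\tag{A.9}$$

**Lemma 5** *For every $q$ there is a certificate $b_q$ with $H(q)\le C\{\|b_q\|_q^2+H(w)\}$.*

Proof. Take $a$ and $g_0$ from Lemma 4, and let $\mathcal F_a=\{f\in\mathcal F:|f|\le a\}$, a convex set. Let $\Gamma(t)$ be the supremum of $I\{z;O_{tw}(z)\}$ over random $z\in\mathcal F_a$. It is finite, and (A.4) gives
$$\Gamma(1)\le\Gamma(\eta^2)+H(w)\log(1/\eta).$$
Since $H(w)>0$, we can choose $z\in\mathcal F_a$, independent of $g_0$, with $I\{z;O_{\eta^2w}(z)\}\ge\Gamma(\eta^2)-H(w)$.

Put $f=(1-\eta)g_0+\eta z\in\mathcal F_a$ and $U=O_w(f)$. By the chain rule,
$$\Gamma(1)\ge I(f;U)=I(g_0;U)+I(z;U\mid g_0)=I(g_0;U)+I\{z;O_{\eta^2w}(z)\}.$$
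Hence $I(g_0;U)\le H(w)\log(e/\eta)$. The definition of $\Psi_q$ and the bound $|f-g_0|\le2\eta a$ now give
$$H(q)/96-CH(w)\le\mathrm{mmse}_q(g_0\mid U)\le2\,\mathrm{mmse}_q(f\mid U)+H(q)/192.$$

Let $u(x)=[E\,\mathrm{var}\{f(x)\mid U\}]^{1/2}$. We have shown that $\|u\|_q^2\ge H(q)/384-CH(w)$. Subtracting a conditional mean is a contraction in $L^2$, so $u$ is 1-Lipschitz and $u\le a$. Therefore $b_q=(u-\eta a)_+/2$ is a certificate. Finally,
$$\|u\|_q^2\le8\|b_q\|_q^2+2\eta^2\|a\|_q^2\le8\|b_q\|_q^2+H(q)/768.\qquad∎$$

### Joining Priors

**Lemma 6** *Let $b_1,\ldots,b_M$ be certificates and $b^*=\max_jb_j$. Then $\|b^*\|_w^2\le C\Lambda_M^2H(w)$ with $\Lambda_M=\log(eM)$. For the metric (2.2), this also holds with $\Lambda_M=d$.*

Proof. We first construct random functions $\phi_j\in\mathcal F$, with pairwise disjoint supports, such that
$$0\le\phi_j\le b_j,\qquad E\sum_j\phi_j(x)^2\ge c\,b^*(x)^2/\Lambda_M^2.\tag{A.10}$$

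*General metric.* We use exponential shifts, as in Miller, Peng, and Xu (2013). Let $W_1,\ldots,W_M$ be independent standard exponential variables, and put
$$\lambda_j=\exp\{(W_j-\max_kW_k)/\Lambda_M\},\qquad\phi_j=\tfrac12\Big(\lambda_jb_j-\max_{k\ne j}\lambda_kb_k\Big)_+,$$
where an empty maximum is zero. These functions lie in $\mathcal F$, have disjoint supports and satisfy $\phi_j\le b_j$.

Fix $x$ with $b^*(x)>0$, and consider the scores $W_j+\Lambda_M\log b_j(x)$. For every $t$ we have $P(W_j>t+1)\ge e^{-1}P(W_j>t)$. Conditioning on the other scores and summing over $j$ shows that the largest score leads by at least one with probability at least $e^{-1}$. Also $P(\max_kW_k>2\Lambda_M)\le e^{-2}$. So, with probability at least $e^{-1}-e^{-2}$, the leading index $j$ satisfies
$$\phi_j(x)\ge\tfrac12e^{-2}(1-e^{-1/\Lambda_M})b^*(x).$$
This proves (A.10).

*The metric (2.2).* We use a padded random partition (Bartal, 1996; Lee and Naor, 2005). Take $V$ uniform on $[0,1]$. The level of a point $x$ with $b^*(x)>0$ is the largest number $t=2^{l+V}$, $l\in\mathbb Z$, not exceeding $b^*(x)$. For each level $t$, take a uniformly shifted grid in the continuous coordinates whose $k$th side is $\{t/(8\theta_k^c)\}^{1/\alpha_k}$. Two points of level $t$ are in the same block if they share a grid cell and agree in every categorical coordinate with $\theta_k^u>t/(8d)$.

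Each block has diameter at most $t/4$. Assign to it an index $j$ that attains $b^*$ at one of its points. Then $b_j\ge3t/4\ge3b^*/8$ throughout the block. Let $\phi_j(x)$ be the smaller of $b_j(x)$ and the distance from $x$ to the design points outside the blocks with index $j$, the distance to an empty set being infinite. These functions lie in $\mathcal F$ and have disjoint supports.

Consider the design points within $r=b^*(x)/(128d)$ of $x$. They all have the level $t$ of $x$, except with probability at most $\log_2(129/127)<1/4$. Since $r<t/(64d)$, they agree with $x$ in the selected categorical coordinates. The grid separates them in a given continuous coordinate with probability at most $2(8r/t)^{1/\alpha_k}\le1/(4d)$. So, with probability at least $1/2$, they all lie in one block, and then $\phi_j(x)\ge r$ for its index $j$. This proves (A.10).

*The joined prior.* Fix a realization of the $\phi_j$. Let $a_j$ and $f_j$ accompany $b_j$ in (A.9), with the $f_j$ independent. Put $\psi_j=\phi_j/a_j\in[0,1]$, where $0/0=0$, and define
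$$F=\frac16\sum_j\psi_jf_j.$$
Omitting $j$, we have
$$a(y)\{\psi(x)-\psi(y)\}=\psi(x)\{a(y)-a(x)\}+\phi(x)-\phi(y).$$
Since $|f|\le a$, it follows that
$$|\psi(x)f(x)-\psi(y)f(y)|\le|f(x)-f(y)|+a(y)|\psi(x)-\psi(y)|\le3\rho(x,y).$$
At most two terms of $F$ are nonzero on $\{x,y\}$, so $F\in\mathcal F$.

We can generate $O_w(F)$ from independent observations $O_w(f_j)$. If $\psi_j(x_i)>0$, multiply the $i$th coordinate of $O_w(f_j)$ by $\psi_j(x_i)/6$ and add independent normal noise to restore unit noise variance. At the remaining units, use pure noise. Conditioning on more information can only reduce the expected variance. Hence, by independence and (A.9),
$$E\,\mathrm{var}\{F(x)\mid O_w(F)\}\ge\frac1{36}\sum_j\psi_j(x)^2E\,\mathrm{var}\{f_j(x)\mid O_w(f_j)\}\ge\frac{\eta^2}{36}\sum_j\phi_j(x)^2.$$
Thus $H(w)\ge(\eta^2/36)\sum_j\|\phi_j\|_w^2$ for every realization. Take expectations and use (A.10). ∎

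### Proof of Theorem 1

Let $M=\lceil1/w_0\rceil$, and let $\delta^{(1)},\ldots,\delta^{(M)}$ be independent copies of $\delta$. Fix the certificate $b_q$ of Lemma 5 for each $q\in\{0,1\}^N$, and put $b^*=\max_jb_{\delta^{(j)}}$. For unit $i$, consider the first copy in which it responds. This gives
$$Eb^*(x_i)^2\ge\sum_{j=1}^M(1-w_i)^{j-1}E\{\delta_ib_\delta(x_i)^2\}\ge\frac{1-e^{-1}}{w_i}E\{\delta_ib_\delta(x_i)^2\}.$$
Multiply by $w_i$ and sum over $i$. Since $\log(eM)\le2\log(e/w_0)$, Lemma 6 yields
$$E\|b_\delta\|_\delta^2\le2E\|b^*\|_w^2\le C\Lambda^2H(w).$$
Lemma 5 now gives $EH(\delta)\le C\Lambda^2H(w)$. Together with Lemma 2, this proves (4.2) and hence the theorem. ∎

### Proof of Theorem 2

Take $w_i\equiv w_0$ and put $n=Nw_0$. We use one upper bound and one lower bound.

Let $\Pi$ be an orthogonal projection of rank $k$ in $\mathbb R^N$ that depends only on the design. The variables $\delta_iY_i/w_0$ are independent, with means $m(x_i)$ and variances at most $2/w_0$. Applying $\Pi$ to them gives
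$$R^*(D)\le w_0\sup_m|m-\Pi m|^2+2k,\tag{A.11}$$
where $|\cdot|$ is the Euclidean norm over the units. We shall project on Laplacian eigenvectors, as in Belkin and Niyogi (2004).

**Lemma 7** *Let the covariates depend on a parameter $\omega$ that is uniform on a finite set. Suppose that the units form two fixed halves, at distance at least $2\mu$ for every $\omega$, where $\mu\le1$, and that they are matched in pairs across the halves. Suppose that each pair lies in a fixed set of at most $1/(2w_0)$ units such that some bijection of the parameter set exchanges the covariates of the pair and preserves those of all units outside the set. Then every complete-case estimator has $R(\hat m,D)\ge n\mu^2/2$ for some $\omega$.*

Proof. Let $m=\mu$ on one half and $m=-\mu$ on the other. This extends to a member of $\mathcal M$, and the law of the responses and indicators does not depend on $\omega$. Fix a pair. With probability at least $1/2$, no unit in its set responds. Given such a response pattern, the bijection shows that the estimates for the two members have the same distribution. Their mean squared errors therefore sum to at least $2\mu^2$. Summing over the $N/2$ pairs with weight $w_0$ bounds the average risk below by $n\mu^2/2$. ∎

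*Part (a).* Since $G\ge1$, we may assume that $w_0\le1/54$. In Section 5.1, let $\ell$ be the largest integer with $3^{2\ell+1}\le1/(2w_0)$. Then $\ell\ge c\log(e/w_0)$. Choose the graph so large that $n\ge\ell^2$.

For $m\in\mathcal M$, the squared differences along the edges sum to at most $3N/(2\ell^2)$. Projecting on the indicators of the two copies in (A.11) gives, for every $\omega$,
$$R^*(D)\le\frac{3n}{2\lambda_0\ell^2}+4\le\frac{Cn}{\ell^2}.$$

Match each vertex with its twin in the other copy. At most $3^{2\ell+1}$ units lie within graph distance $2\ell$ of a given pair. Let $\tau$ exchange every unit within distance $\ell$ of the pair with its twin, and fix the other units. By (5.1), the bijection $\omega\mapsto\tau\circ\omega$ exchanges the covariates of the pair and preserves those of units farther than $2\ell$ from it. Lemma 7 with $\mu=1/2$ gives a risk of at least $n/8$, which proves (a).

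*Parts (b) and (c).* Use Section 5.2, and put $N_0=2Q^dB$ and $n_0=Q^j/(2J)$. If $w_0\le n_0/N_0$, we can choose the number of units per cell so that $n_0/2\le n\le n_0$.

For each $S$, regard the bit $b_{\min S,S}$ as determined by (5.2) and the other bits as free. Label a unit by $\sigma$, its symbols $a$, its free bits and its replicate number. Match units whose labels differ only in $\sigma$. For a pair with symbols $a$, at most $NJQ^{-j}\le1/(2w_0)$ units share $a_S$ with it for some $S$. Flipping $\omega_S(a_S)$ for every $S$ exchanges the covariates of the pair and affects no unit outside that set. Lemma 7 with $\mu=1/4$ gives a risk of at least $n/32$.

We next bound $R^*(D)$. Fix a half and all covariates except the $k$th, at the values of one of its cells. For each choice of $a_k$, (5.2) determines the bits of the $k$th covariate. The $N_0$ cells therefore split into lines of $Q$ cells in direction $k$. Let $\Pi_k$ average over these lines, and put $\mathcal L=\sum_k(\mathrm{Id}-\Pi_k)$. A function $m\in\mathcal M$ varies by at most $1/d$ on a line, so, summing over cells,
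$$\langle m,\mathcal Lm\rangle\le N_0/(4d).\tag{A.12}$$

The matrix $e^{-t\mathcal L}$ is the transition matrix of a Markov chain in which each symbol $a_k$ is independently resampled at rate one. Its diagonal entries are at most $(e^{-t}+Q^{-1})^d$. At $t=\log Q$ its trace is therefore at most $2^{d+1}B$. Hence $\mathcal L$ has at most $2^{d+1}BQ^{j/2}$ eigenvalues below $j/2$. Project on the corresponding eigenvectors, regarded as functions of the units. By (A.11) and (A.12),
$$R^*(D)\le\frac n{2dj}+2^{d+2}BQ^{j/2}.$$
Take $j=\lceil d/2\rceil$. Since $n\ge Q^j/(4J)$, the right side is at most $2n/d^2$ once $Q$ is large enough in terms of $d$. This proves (b).

For (c), take $j=1$ and $Q=2d^2$. Each covariate has $4d^2$ levels, $B=1$ and $n_0=d$, so $w_0\le(2d^2)^{-d}$ implies $w_0\le n_0/N_0$. Each half is a copy of $\{1,\ldots,Q\}^d$, and the $\Pi_k$ commute. Thus $\mathcal L$ has two zero eigenvalues and all the others are at least one. It follows that $R^*(D)\le n/(4d)+4\le9n/d$, which proves (c). ∎

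### Proof of Proposition 1

Let $N=\lceil w_0^{-2}\rceil$, $n=Nw_0$ and $r=2\lceil2n\rceil$. Take a finite field $\mathbb K$ of even order containing distinct elements $t_1,\ldots,t_N,t_1',\ldots,t_N'$, and a function $\chi:\mathbb K\to\{-1,1\}$ with mean zero. For each polynomial $p$ of degree less than $r$, define
$$g_p(i,y)=\chi\{p(t_i')\}\,1_{\{y=p(t_i)\}}$$
on $\{1,\ldots,N\}\times\mathbb K$. The class is the convex hull of the functions $\pm g_p$. The design $D_p$ has $x_i=(i,p(t_i))$ and $w_i=w_0$.

For $p'\ne p$, the function $g_{p'}$ is nonzero at fewer than $r$ points of $D_p$. By convexity, every member of the class is within Euclidean distance $\sqrt r$ of the span of $g_p$ on $D_p$. Then (A.11) gives $R^*(D_p)\le w_0r+2\le12$.

Now draw $p$ uniformly and let $m=g_p$. The values of $p$ at any $r$ or fewer distinct points are independent and uniform. With probability at least $1/2$, fewer than $2n$ units other than $i$ respond. In that case $m(x_i)$ is a fair sign, independent of $x_i$ and of those complete cases. Every complete-case estimator therefore has average risk at least $n/2\ge1/(2w_0)$. ∎
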